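\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\DeclareMathOperator{\Tri}{TriRank}
\DeclareMathOperator{\Tuc}{TucRank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Mid}{mid}

\title{\bf Triple Rank and Slice Span of Third Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Qi, Chen, Bakshi and Zhang which compares the triple rank of a third order tensor with its Tucker rank and with the triple rank of a Tucker core. All parts of the theorem come from one observation: the triple rank is a monotone function of the linear span of the frontal slices. The proof constructs no Tucker decomposition or tensor train, and inverts no matrix. The same observation also improves the theorem. The middle Tucker rank may be replaced by the geometric mean of the two smaller Tucker ranks, rounded up, and this bound is attained for all values of those two ranks.
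\end{abstract}

\section{Introduction}

Triple decomposition writes a third order tensor as a product of three third order tensors, each having two dimensions equal to a common integer $r$. The least possible $r$ is the triple rank. These notions are due to Qi, Chen, Bakshi and Zhang \cite{QCBZ}, who applied them to tensor recovery. Their main theorem on the triple rank \cite[Theorem 3.4]{QCBZ} makes three assertions about a tensor $\X$ with a Tucker core $\D \in \Re^{r_1 \times r_2 \times r_3}$. First, $\Tri(\X) \le \Tri(\D) \le \Mid\{r_1, r_2, r_3\}$. Second, the two triple ranks agree when $(r_1, r_2, r_3)$ is the Tucker rank of $\X$. Third, the middle Tucker rank of $\X$ bounds $\Tri(\X)$ from above.

The proof in \cite{QCBZ} has four ingredients:
\begin{itemize}
\item[(a)] a separate theorem, proved by a construction with Kronecker symbols, which bounds the triple rank by the middle dimension;
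\item[(b)] an identity which moves three mode products inside a triple product;
\item[(c)] the recovery of $\D$ from $\X$ by left inverses of the factor matrices;
\item[(d)] the existence of a Tucker decomposition with a smallest core, taken from the higher order SVD \cite{DDV00}.
\end{itemize}
Yang, Zheng and Bai \cite[Theorems 3.1 and 3.5]{YZB25} extended the comparison with the core to tensors of any order, again through (a), (b) and (c).

Another proof can be assembled from the literature on tensor networks. A triple decomposition is a tensor ring \cite{ZZXZC16} with three cores and equal ranks, that is, a tensor network state on a triangle \cite{LQY12, YL18}. A tensor train is a special tensor ring, so the existence theorem for tensor trains \cite{Os11} can take the place of (a) and (d). The comparison with the core then still needs an argument of its own, such as (b) and (c), or the results on restriction to subspaces in \cite{YL18}.

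In this paper, we derive all three assertions from a one-line restatement of the definition in terms of the span of the frontal slices. We also reverse the order of the argument. The third assertion comes first, by choosing slices that span and factoring each of them as a matrix. This removes (d), and (a) becomes a special case. The calculations (b) and (c) are replaced by the fact that the row space of a matrix product $WY$ lies in that of $Y$, and equals it if $W$ has full column rank. No theorem about tensors is quoted.

The tools have earlier sources. Describing a tensor rank through the span of the slices is classical for the CP rank; see \cite[Section 2]{BL13}. Factoring slices one at a time is the usual way to bound the CP rank by a product of two dimensions, and the result is a block term decomposition in the sense of De Lathauwer \cite{DL08}. An unfolded form of identity (\ref{slices}) below appears in the least squares algorithm of \cite[Section 4.1]{QCBZ}. What we add is that these tools suffice for the whole theorem, and that they lead to a sharper bound.

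The paper proceeds as follows. The next section fixes the definitions. Section 3 contains the proof of the theorem, followed by a class of examples where its bound is strict. In Section 4, which that proof does not need, we obtain the sharper bound. Section 5 closes with some remarks.

\section{Tucker Decomposition, Triple Decomposition and Related Tensor Ranks}

Our notation follows \cite{KB09, QCBZ}. Let $\X = (x_{ijt}) \in \Re^{n_1 \times n_2 \times n_3}$. Its $t$-th frontal slice is the matrix $X_t = (x_{ijt})_{i,j} \in \Re^{n_1 \times n_2}$. Its unfolding $X_{(k)}$ is the matrix with the same entries as $\X$, whose rows are labeled by the $k$-th index and whose columns are labeled by the other two. The median of three numbers is denoted by $\Mid$. It is nondecreasing in each of them.

\begin{definition}
The Tucker rank of $\X$ is $\Tuc(\X) = (\rho_1, \rho_2, \rho_3)$, where $\rho_k = \rho_k(\X) = \rank X_{(k)}$.
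\end{definition}

The mode product $\Y \times_k M$ is the tensor whose $k$-th unfolding is $MY_{(k)}$. Products in different modes act on different indices, so they commute.

\begin{definition}
A Tucker decomposition of $\X$ is an expression
\begin{equation} \label{tucker}
\X = \D \times_1 U \times_2 V \times_3 W,
\end{equation}
with core $\D \in \Re^{r_1 \times r_2 \times r_3}$ and factor matrices $U \in \Re^{n_1 \times r_1}$, $V \in \Re^{n_2 \times r_2}$, $W \in \Re^{n_3 \times r_3}$.
\end{definition}

\begin{definition}
A triple decomposition $\X = \A\B\C$ of size $r$ consists of $\A \in \Re^{n_1 \times r \times r}$, $\B \in \Re^{r \times n_2 \times r}$ and $\C \in \Re^{r \times r \times n_3}$ such that, for all $i, j, t$,
\begin{equation} \label{triple}
x_{ijt} = \sum_{p, q, s = 1}^r a_{iqs} b_{pjs} c_{pqt}.
\end{equation}
The least such $r \ge 0$ is the triple rank $\Tri(\X)$.
\end{definition}

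An empty sum is zero, so the zero tensor has triple rank zero. In (\ref{triple}), each factor carries one of $i, j, t$, and any two factors share exactly one summation index. Permuting the modes of $\X$ therefore only renames the factors and their indices, and does not change the triple rank. We refer to this as \emph{symmetry}.

\section{Slice Span, Triple Rank and Their Properties}

The \emph{slice span} of $\X$ is the space of matrices
$$S(\X) = \Span\{X_1, \cdots, X_{n_3}\} \subseteq \Re^{n_1 \times n_2}.$$
If matrices are written as row vectors, it is the row space of $X_{(3)}$. Hence $\dim S(\X) = \rho_3$.

\begin{lemma} \label{key}
A tensor $\X$ has a triple decomposition of size $r$ if and only if there are $A_1, \cdots, A_r \in \Re^{n_1 \times r}$ and $B_1, \cdots, B_r \in \Re^{n_2 \times r}$ such that
$$S(\X) \subseteq \Span\{A_q B_p^T : 1 \le p, q \le r\}.$$
\end{lemma}
{\bf Proof} With $A_q = (a_{iqs})_{i,s}$ and $B_p = (b_{pjs})_{j,s}$, equation (\ref{triple}) reads
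\begin{equation} \label{slices}
X_t = \sum_{p, q = 1}^r c_{pqt} A_q B_p^T,
\end{equation}
and the coefficients $c_{pqt}$ are unrestricted. \qed

We now prove \cite[Theorem 3.4]{QCBZ}, together with the existence of triple decompositions.

\begin{theorem} \label{main}
Suppose that $\X \in \Re^{n_1 \times n_2 \times n_3}$ has Tucker rank $(\rho_1, \rho_2, \rho_3)$. Then $\X$ has a triple decomposition, and
\begin{equation} \label{m1}
\Tri(\X) \le \Mid\{\rho_1, \rho_2, \rho_3\}.
\end{equation}
Every Tucker decomposition (\ref{tucker}) satisfies
\begin{equation} \label{m2}
\Tri(\X) \le \Tri(\D) \le \Mid\{r_1, r_2, r_3\}.
\end{equation}
If $U$, $V$ and $W$ have full column rank, and in particular if $\Tuc(\X) = (r_1, r_2, r_3)$, then
\begin{equation} \label{m3}
\Tri(\X) = \Tri(\D).
\end{equation}
\end{theorem}
{\bf Proof} For (\ref{m1}), assume by symmetry that $\rho_1 \ge \rho_2 \ge \rho_3$, and let $r = \rho_2$. Since $\dim S(\X) \le r$, some $r$ frontal slices, repetitions allowed, span $S(\X)$. Each is the transpose of a submatrix of $X_{(2)}$, so it has rank at most $r$. Thus the $q$-th of them factors as $A_q B_q^T$, where $A_q$ and $B_q$ have $r$ columns. Lemma \ref{key} gives existence and (\ref{m1}). As $\rho_k(\D) \le r_k$, applying (\ref{m1}) to $\D$ gives the second inequality of (\ref{m2}).

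For any tensor $\Y$ with $r_3$ frontal slices, the row space of $WY_{(3)}$ lies in that of $Y_{(3)}$. That is, $S(\Y \times_3 W) \subseteq S(\Y)$, with equality if $W$ has full column rank. By Lemma \ref{key} and symmetry, a product with a matrix in any mode therefore cannot raise the triple rank, and preserves it if the matrix has full column rank. Used three times, this gives the first inequality of (\ref{m2}), and also (\ref{m3}) for factors of full column rank. Finally, $U$, $V$ and $W$ are left factors of $X_{(1)}$, $X_{(2)}$ and $X_{(3)}$, respectively, so they do have full column rank when $\Tuc(\X) = (r_1, r_2, r_3)$. \qed

In \cite{QCBZ}, the theorem is accompanied by the remark that (\ref{m1}) is strict for almost all $4 \times 4 \times 4$ triple products of size two. This too can be read off from (\ref{slices}), for any size. For related statements on tensor rings, see \cite{GPY26, YL18}.

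\begin{proposition} \label{strict}
Suppose that $\X = \A\B\C$ is a triple decomposition of size $r$, and that $A_{(1)}$, $B_{(2)}$ and $C_{(3)}$ have rank $r^2$. Then $\Tuc(\X) = (r^2, r^2, r^2)$ and $\Tri(\X) = r$.
\end{proposition}
{\bf Proof} For $G = (g_{qp}) \in \Re^{r \times r}$, with $\otimes$ denoting the Kronecker product,
$$\sum_{p, q = 1}^r g_{qp} A_q B_p^T = [A_1, \cdots, A_r] \, (G \otimes I_r) \, [B_1, \cdots, B_r]^T.$$
Up to the order of their columns, the two bracketed matrices are $A_{(1)}$ and $B_{(2)}$, which have full column rank. So the sum vanishes only if $G = 0$, and the $r^2$ matrices $A_q B_p^T$ are linearly independent. By (\ref{slices}), $\rho_3 = \dim S(\X) = \rank C_{(3)} = r^2$. By symmetry, $\rho_1 = \rho_2 = r^2$. Lemma \ref{key} gives $\dim S(\X) \le \Tri(\X)^2$, so $\Tri(\X) = r$. \qed

If $n_1, n_2, n_3 \ge r^2$, the hypothesis holds for almost all $\A, \B, \C$. For $r \ge 2$, it makes (\ref{m1}) strict.

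\section{A Sharper Bound for the Triple Rank of a Third Order Tensor}

In the proof of (\ref{m1}), we covered $S(\X)$ by the span of $r$ matrices of rank at most $r$, and we took these matrices from $S(\X)$. Lemma \ref{key} also allows matrices outside $S(\X)$. We may then use more matrices, each of smaller rank.

\begin{theorem} \label{sharp}
Suppose that the modes of $\X$ are ordered so that $\rho_1 \ge \rho_2 \ge \rho_3$. Then
\begin{equation} \label{geo}
\left\lceil \sqrt{\rho_1} \, \right\rceil \le \Tri(\X) \le \left\lceil \sqrt{\rho_2 \rho_3} \, \right\rceil.
\end{equation}
\end{theorem}
{\bf Proof} By Lemma \ref{key} and symmetry, $\rho_k \le \Tri(\X)^2$ for each $k$. This is the lower bound.

For the upper bound, we may assume that $\X \ne 0$. Let $m = \rho_2$, $n = \rho_3$ and $r = \lceil \sqrt{mn} \, \rceil$, so that $n \le r$ and $mn \le r^2$. Write the list $1, 2, \cdots, r$ out $r$ times in a row, and cut the first $mn$ terms into consecutive blocks $Q_1, \cdots, Q_m$ of length $n$. Each block consists of $n$ distinct numbers, and each number lies in at most $r$ blocks.

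Let $M_1, \cdots, M_n$ be a basis of $S(\X)$, and let ${\bf v}_1, \cdots, {\bf v}_m$ be a basis of the column space of $X_{(2)}$. That space contains the transposed rows of all frontal slices. Hence $M_\ell = \sum_{j=1}^m {\bf u}_{j\ell} {\bf v}_j^T$ for some ${\bf u}_{j\ell} \in \Re^{n_1}$. For each $j$, the Vandermonde matrix $(q^{\ell - 1})$, with $1 \le \ell \le n$ and $q \in Q_j$, is nonsingular. So there are vectors ${\bf a}_{jq} \in \Re^{n_1}$ such that
$${\bf u}_{j\ell} = \sum_{q \in Q_j} q^{\ell - 1} {\bf a}_{jq}, \qquad \ell = 1, \cdots, n.$$
Substituting, we obtain
$$M_\ell = \sum_{q=1}^r q^{\ell - 1} N_q, \qquad \text{where } N_q = \sum_{j \,:\, q \in Q_j} {\bf a}_{jq} {\bf v}_j^T.$$
The sum defining $N_q$ has at most $r$ terms, so $N_q = A_q B_q^T$ for some $A_q$ and $B_q$ with $r$ columns. Since $S(\X) \subseteq \Span\{N_1, \cdots, N_r\}$, Lemma \ref{key} gives $\Tri(\X) \le r$. \qed

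The lower bound in (\ref{geo}) is already in \cite[Proposition 3.6]{QCBZ}. The blocks $Q_j$ follow McNaughton's wrap-around rule in scheduling \cite{Mc59}. We are not aware of an earlier statement of the upper bound. Its case $\rho_1 = \rho_2\rho_3$ is an instance of the quantum max-flow problem on the bridge graph, which Gesmundo, Lysikov and Steffan \cite{GLS22} studied by other methods.

The next example shows that no better bound in terms of $\rho_2$ and $\rho_3$ exists.

\begin{example}
Let $m \ge n \ge 1$, and let $\X \in \Re^{mn \times m \times n}$ be the tensor for which $X_{(1)}$ is the identity matrix. In each unfolding, the rows are nonzero and have disjoint supports. Thus $\Tuc(\X) = (mn, m, n)$, the two sides of (\ref{geo}) coincide, and $\Tri(\X) = \lceil \sqrt{mn} \, \rceil$.
\end{example}

Since $\rho_2(\rho_2 - 2) < (\rho_2 - 1)^2$, Theorem \ref{sharp} shows that (\ref{m1}) is strict for \emph{every} tensor whose two smaller Tucker ranks differ by at least two. The gain can be large. For the data tensors of sizes $121 \times 96 \times 21$ and $112 \times 92 \times 10$ in \cite[Section 5]{QCBZ}, the bounds that follow from the sizes alone drop from $96$ and $92$ to $45$ and $31$.

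\section{Concluding Remarks}

In this paper, we have read the definition of triple decomposition as a condition on the slice span. The theorem of Qi, Chen, Bakshi and Zhang then reduces to two facts about matrices: a matrix of rank at most $r$ factors through $\Re^r$, and multiplication on the left cannot enlarge a row space. That proof is valid over any field. Covering the slice span with matrices from outside it gives the best bound in terms of the two smaller Tucker ranks. We have not determined the largest triple rank when all three Tucker ranks are prescribed, except where the two sides of (\ref{geo}) agree.

\end{document}
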